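\documentclass{article}

\usepackage{mathtools, amssymb, amsthm}

\newtheorem{mainthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\intK}{\operatorname{int}\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{A Short Proof of the Mixing Bound for John's Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
John's walk, due to Gustafson and Narayanan, samples from a convex body $\mK \subset \R^n$ by proposing moves in a shrunken copy of the largest inscribed ellipsoid centered at the current point. We give a short proof of their theorem that it comes within total variation distance $\epsilon$ of the uniform distribution in $O(n^7 \log(M/\epsilon))$ steps from an $M$-warm start. We also recover their bound from a fixed starting point. All that we need about the ellipsoids follows from one trace inequality, proved by differentiating a determinant. Applying it at two nearby points and adding the results shows that the two ellipsoids have almost the same shape. The proof holds in every dimension and gives explicit constants.
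\end{abstract}

\section{Introduction}

Random walks are the standard way to sample a high-dimensional convex body $\mK \subset \R^n$, a task that underlies randomized algorithms for volume and optimization. The mixing bounds for the Ball Walk \cite{KLS97} and for Hit and Run \cite{Lov99} depend on how well rounded $\mK$ is. Affine-invariant walks remove this dependence by fitting each step to the local shape of the body. The Dikin Walk of Kannan and Narayanan \cite{KN12} needs $O(mn)$ steps from a warm start on a polytope with $m$ constraints. It was extended to bodies with a self-concordant barrier in \cite{Nar16}, and a simple analysis of its Gaussian version was given in \cite{SV16}. By weighting the constraints, Chen, Dwivedi, Wainwright and Yu \cite{CDWY18} obtained a bound of $n^{2.5}$ up to logarithmic factors. For quadratic bounds, see \cite{LLV20} and the recent papers \cite{CK26, Lu26}. These bounds for weighted walks concern polytopes and keep a logarithmic dependence on $m$. Gustafson and Narayanan \cite{GN23} showed that a walk built from exact maximum volume ellipsoids, which they named John's walk, mixes in $O(n^7)$ steps from a warm start on every convex body. We know of no other proof of their theorem.

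Most of the work in \cite{GN23} goes into comparing the steps taken from two nearby points. The volume of one ellipsoid relative to the other is bounded above using John's contact points and a matrix Cauchy--Schwarz inequality, and below by constructing an auxiliary ellipsoid. Bounds on the semi-axes are then extracted from the trace and the determinant. Finally, the two transition measures are compared through three intermediate measures, with the help of an estimate for spherical caps. This takes nine lemmas (Lemmas 3.5--3.13; we use the numbering of the arXiv version).

This paper replaces them by three short ones. Let $d_1, \dots, d_n$ be the semi-axes of the ellipsoid at $y$, in coordinates where the ellipsoid at $x$ is a unit ball. Maximality at $x$ shows that $\sum d_i^2$ is at most slightly larger than $n$ (Lemma \ref{lem:trace}). The main observation is that maximality at $y$ says the same of $\sum d_i^{-2}$, so that
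$$
\sum_i \left(d_i - d_i^{-1}\right)^2 = \sum_i d_i^2 + \sum_i d_i^{-2} - 2n
$$
is small. This bounds every semi-axis from both sides (Lemma \ref{lem:compare}), with no prior estimate of volumes. Both transition densities are then large on one explicit ellipsoid (Lemma \ref{lem:overlap}).

Several ingredients come from earlier work. The one-sided bound on $\sum d_i^2$ occurs inside the proof of Lemma 3.6 of \cite{GN23}, where it is derived from contact points. We prove it directly from the classical first-order condition for the determinant. The rank-one term that accounts for the shift of center is akin to the one in the intermediate ellipsoid of Tarasov, Khachiyan and Erlikh \cite{TKE88}; see also \cite[Lemmas 2.2 and 2.3]{ZZL26}. Bounding the common mass of two transition densities directly is a standard device, used for instance in \cite{Lu26}. The passage from overlap to conductance is Lov\'asz's \cite{Lov99}. Like \cite{GN23}, we quote the conductance bound of Lov\'asz and Simonovits and the cross-ratio isoperimetric inequality, neither of which involves ellipsoids. No result of \cite{GN23} is assumed.

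\medskip
\noindent{\bf Notation:}
We write $\mB$ for the Euclidean unit ball, $|\cdot|$ for the Euclidean norm, $\|A\|_F = (\tr AA^T)^{1/2}$ for the Frobenius norm, and $\lambda$ for Lebesgue measure. The uniform distribution on $\mK$ is $\pi$, and the law of the walk after $t$ steps is $\pi_t$. Throughout, $n \geq 1$ is arbitrary, $c$ is any constant in $(0, 1/24]$, and $C = 2^{19} c^{-2}$. As in \cite{GN23}, the walk has radius
$$
r = c\, n^{-5/2}.
$$

\noindent We prove the two theorems of \cite{GN23} in the following form.

\begin{mainthm}\label{thm:warm}
Let $0 < \epsilon < 1$, and suppose that $\pi_0$ is $M$-warm, meaning that $\pi_0(S) \leq M \pi(S)$ for all measurable $S$. Then John's walk satisfies $d_{TV}(\pi_t, \pi) \leq \epsilon$ for every $t \geq C n^7 \log(M/\epsilon)$.
\end{mainthm}

\begin{mainthm}\label{thm:point}
Let $0 < \epsilon, \eta < 1$. Start John's walk at a point $x \in \intK$ such that $\eta \leq |p - x|/|q - x| \leq \eta^{-1}$ for every chord $pq$ of $\mK$ through $x$. The time $\tau$ of the first move is geometrically distributed with mean at most $8$, and
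$$
d_{TV}(\pi_{t + \tau}, \pi) \leq \epsilon \qquad \text{for every } t \geq 2C n^7 \left( n \log \frac{\sqrt{n}}{r\eta} + \log \frac{1}{\epsilon} \right).
$$
For the same $t$, we also have $d_{TV}(\pi_{2t}, \pi) \leq 2\epsilon$ at the deterministic time $2t$.
\end{mainthm}

\section{John's Walk}

This section defines the ellipsoids, proves the trace inequality, and recalls the walk.

\subsection{John's Ellipsoids}

The John's ellipsoid of a convex body is the unique ellipsoid of largest volume inside it \cite{Joh48, Bal92}. For $x \in \intK$, let $\mE_x$ be the John's ellipsoid of the symmetrization $\mK_x^s = \mK \cap (2x - \mK)$. By uniqueness it is centered at $x$, so $\mE_x = x + E_x \mB$ for a positive definite matrix $E_x$. An ellipsoid centered at $x$ lies in $\mK_x^s$ exactly when it lies in $\mK$. Hence \emph{$\mE_x$ has the largest volume among the ellipsoids in $\mK$ centered at $x$}, and this is the only property we use. Put
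$$
\|v\|_x = |E_x^{-1} v|, \qquad \mE_x(\rho) = \{ z : \|z - x\|_x \leq \rho \}, \qquad V_x = \lambda(\mE_x(r)).
$$

\begin{lem}[Trace Inequality]\label{lem:trace}
Let $x \in \intK$ and $y \in \R^n$, and let $A$ be any $n \times n$ matrix with $y + A\mB \subset \mK$. Then
$$
\|E_x^{-1} A\|_F \leq \sqrt{n} + \|y - x\|_x.
$$
\end{lem}

\begin{proof}
After applying the map $z \mapsto E_x^{-1}(z - x)$, we may assume that $x = 0$ and $E_x = I$. Let $h(u) = \max_{z \in \mK} \ip{z}{u}$ be the support function of $\mK$. The inclusions $\mB \subset \mK$ and $y + A\mB \subset \mK$ say that, for all $u$,
$$
|u| \leq h(u) \qquad \text{and} \qquad |A^T u| \leq h(u) - \ip{y}{u}.
$$
Fix $s > 0$. The second inequality gives $|A^T u|^2 \leq (1 + s)\left( h(u)^2 + \ip{y}{u}^2/s \right)$. In other words, the symmetric matrix
$$
Q = \frac{AA^T}{1 + s} - \frac{yy^T}{s}
$$
satisfies $u^T Q u \leq h(u)^2$ for all $u$. So does $I$, and hence so does $Q_\delta = (1 - \delta) I + \delta Q$ for $0 \leq \delta \leq 1$. For small $\delta > 0$ the matrix $Q_\delta$ is positive definite, and the inequality means that $Q_\delta^{1/2} \mB \subset \mK$. By the maximality of $\mB$,
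$$
1 \geq \det Q_\delta = 1 + \delta(\tr Q - n) + O(\delta^2).
$$
Thus $\tr Q \leq n$, that is, $\|A\|_F^2 \leq (1 + s)(n + |y|^2/s)$. The infimum of the right side over $s > 0$ is $(\sqrt{n} + |y|)^2$.
\end{proof}

If $y = x$ and $A = v e_1^T$, then $y + A\mB$ is the segment from $x - v$ to $x + v$. So the lemma includes John's containment theorem for symmetric bodies:
\begin{equation}\label{eq:contain}
x \pm v \in \mK \quad \Longrightarrow \quad \|v\|_x \leq \sqrt{n}.
\end{equation}

\subsection{The Algorithm}

One step of John's walk \cite{GN23} from $x \in \intK$ is as follows.
\begin{enumerate}
\item With probability $1/2$, remain at $x$.
\item Otherwise, pick $z$ uniformly from $\mE_x(r)$. If $x \in \mE_z(r)$, move to $z$ with probability $\min(1, V_x/V_z)$. In all other cases, remain at $x$.
\end{enumerate}
Since $r < 1$, the walk never leaves $\intK$, which we take as the state space. The transition measure $P_x$ consists of an atom at $x$ of mass at least $1/2$, together with a part of density
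\begin{equation}\label{eq:density}
k(x, z) =
\begin{cases}
\dfrac{1}{2\max(V_x, V_z)} & \text{if } \|z - x\|_x \leq r \text{ and } \|z - x\|_z \leq r, \\[2ex]
0 & \text{otherwise.}
\end{cases}
\end{equation}
(Lemma \ref{lem:compare} shows that $x \mapsto E_x$ is continuous, so $k$ is measurable.) As $k$ is symmetric, the walk is reversible with respect to $\pi$.

\section{Analysis of the Mixing Time}

We first state the two general results that we quote, and then apply them to the walk.

\subsection{Conductance}

\begin{defn}[Conductance]
For a Markov chain with transition measures $P_x$ and stationary distribution $\pi$, let $\Phi(S) = \int_S P_x(S^c) \, d\pi(x)$. The conductance $\phi$ is the infimum of $\Phi(S)/\pi(S)$ over measurable sets with $0 < \pi(S) \leq 1/2$.
\end{defn}

\begin{thm}[Lov\'asz and Simonovits \cite{LS93}]\label{thm:LS}
Suppose that a chain is reversible with respect to $\pi$, has conductance $\phi$, and satisfies $P_x(\{x\}) \geq 1/2$ for all $x$. If $\pi_0$ is $M$-warm, then
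$$
d_{TV}(\pi_t, \pi) := \sup_S |\pi_t(S) - \pi(S)| \leq \sqrt{M} \left( 1 - \phi^2/2 \right)^t.
$$
\end{thm}

\subsection{Isoperimetry}

\begin{defn}[Cross-Ratio]
For distinct $x, y \in \intK$, let $pq$ be the chord of $\mK$ through them, with the points in the order $p, x, y, q$. Set
$$
\sigma(x, y) = \frac{|x - y| \, |p - q|}{|p - x| \, |y - q|}.
$$
\end{defn}

\begin{thm}[Lov\'asz \cite{Lov99}; see also {\cite[Theorem 2.5]{LV07}}]\label{thm:iso}
Let $S_1, S_2, S_3$ be a measurable partition of $\intK$, and suppose that $\sigma(x, y) \geq \gamma$ for all $x \in S_1$ and $y \in S_2$. Then $\pi(S_3) \geq \gamma \, \pi(S_1) \pi(S_2)$.
\end{thm}

\subsection{Mixing of the Walk}

We begin with the usual comparison between the cross-ratio and the local norm, found in \cite[Theorem 3.4]{GN23} and \cite[Lemma 2.3]{LLV20}.

\begin{lem}\label{lem:cross}
For distinct $x, y \in \intK$, we have $\sigma(x, y) \geq \|y - x\|_x / \sqrt{n}$.
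\end{lem}

\begin{proof}
Since $|y - q| \leq |x - q|$ and $|p - q| = |p - x| + |x - q|$,
$$
\sigma(x, y) \geq \frac{|x - y|}{|p - x|} + \frac{|x - y|}{|x - q|}.
$$
So the vector $v = (y - x)/\sigma(x, y)$, which is parallel to the chord, has length at most $\min(|p - x|, |x - q|)$. Hence $x \pm v \in \mK$, and \eqref{eq:contain} gives the claim.
\end{proof}

The next lemma is the main step. It applies the trace inequality in both directions.

\begin{lem}[Comparison of Ellipsoids]\label{lem:compare}
Let $x, y \in \intK$ with $a = \|y - x\|_x \leq 1$. Let $\kappa \geq 1$ be the least number such that $\kappa^{-1} \|v\|_x \leq \|v\|_y \leq \kappa \|v\|_x$ for all $v$. Then
$$
\left( 1 - \kappa^{-2} \right)^2 \leq 6 a \sqrt{n}.
$$
\end{lem}

\begin{proof}
Let $d_1, \dots, d_n$ be the singular values of $E_x^{-1} E_y$. Its inverse $E_y^{-1} E_x$ has singular values $d_1^{-1}, \dots, d_n^{-1}$, and $\kappa$ is the largest of these $2n$ numbers. Both $\|y - x\|_x$ and $\|y - x\|_y$ are at most $\kappa a$. Lemma \ref{lem:trace}, applied at $x$ to $\mE_y$ and at $y$ to $\mE_x$, therefore gives
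$$
\sum_i d_i^2 \leq (\sqrt{n} + \kappa a)^2 \qquad \text{and} \qquad \sum_i d_i^{-2} \leq (\sqrt{n} + \kappa a)^2.
$$
Adding these and subtracting $2n$, we get
$$
\left( \kappa - \kappa^{-1} \right)^2 \leq \sum_i \left( d_i - d_i^{-1} \right)^2 \leq 4 \kappa a \sqrt{n} + 2 \kappa^2 a^2 \leq 6 \kappa^2 a \sqrt{n}.
$$
Now divide by $\kappa^2$.
\end{proof}

Set $\theta = (1 - \frac{1}{2n})^{1/2}$. By Bernoulli's inequality, $\theta \geq \theta^n \geq 1/\sqrt{2}$. Since $c \leq 1/24$, we have $6 r \sqrt{n} \leq (2n)^{-2}$, so the lemma gives $\kappa \leq \theta^{-1}$ whenever $a \leq r$. That is,
\begin{equation}\label{eq:compare}
\theta \|v\|_x \leq \|v\|_w \leq \theta^{-1} \|v\|_x \qquad \text{for all } w \in \mE_x(r) \text{ and } v \in \R^n.
\end{equation}
This single estimate handles the proposal and both rejection rules.

\begin{lem}[Overlap]\label{lem:overlap}
If $x, y \in \intK$ and $\|y - x\|_x \leq \theta r / \sqrt{n}$, then
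$$
\int \min\left( k(x, z), \, k(y, z) \right) dz \geq \frac{1}{8}.
$$
\end{lem}

\begin{proof}
Consider the lens
$$
\mL = \{ z : \|z - x\|_x \leq \theta r \ \text{ and } \ \|z - y\|_x \leq \theta r \}.
$$
Let $z \in \mL$, and let $w$ be any of $x, y, z$. Then $w \in \mE_x(r)$. The upper bound in \eqref{eq:compare} gives $\|z - x\|_w \leq r$ and $\|z - y\|_w \leq r$, and the lower bound gives $V_w \leq \theta^{-n} V_x$. By \eqref{eq:density}, both $k(x, z)$ and $k(y, z)$ are at least $\theta^n / (2 V_x)$.

The lens is the intersection of two translates of an ellipsoid of volume $\theta^n V_x$. Choose affine coordinates in which these are the unit balls centered at $\pm b e_1$, where $2b = \|y - x\|_x/(\theta r) \leq 1/\sqrt{n}$. Then
$$
|z \pm b e_1|^2 \leq |z|^2 + z_1^2 + 2b^2 \leq |z|^2 + z_1^2 + 1 - \theta^2.
$$
So $\mL$ contains the ellipsoid $\{ |z|^2 + z_1^2 \leq \theta^2 \}$, whose volume is $\theta^n/\sqrt{2}$ times that of a unit ball. In the original coordinates this says that $\lambda(\mL) \geq \theta^{2n} V_x / \sqrt{2}$. The integral is therefore at least $\theta^{3n} / (2\sqrt{2}) \geq 1/8$.
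\end{proof}

The conductance bound now follows by the argument of \cite{Lov99}.

\begin{thm}[Conductance of John's Walk]\label{thm:cond}
We have $\phi \geq r/(512 n)$.
\end{thm}

\begin{proof}
Let $0 < \pi(S) \leq 1/2$. Define
$$
S_1 = \left\{ x \in S : P_x(S^c) < \tfrac{1}{16} \right\}, \qquad S_2 = \left\{ y \in S^c : P_y(S) < \tfrac{1}{16} \right\},
$$
and let $S_3$ be the rest of $\intK$. By reversibility,
$$
2\Phi(S) = \Phi(S) + \Phi(S^c) \geq \pi(S_3)/16,
$$
so it suffices to show that $\pi(S_3) \geq r \pi(S)/(16 n)$. This is clear if $\pi(S_3) \geq \pi(S)/2$. Otherwise, $\pi(S_1) \geq \pi(S)/2$ and $\pi(S_2) \geq 1/4$. For $x \in S_1$ and $y \in S_2$, splitting the integral over $S^c$ and $S$ gives
$$
\int \min\left( k(x, z), \, k(y, z) \right) dz \leq P_x(S^c) + P_y(S) < \frac{1}{8}.
$$
Thus $\|y - x\|_x > \theta r/\sqrt{n}$ by Lemma \ref{lem:overlap}, and $\sigma(x, y) \geq r/(2n)$ by Lemma \ref{lem:cross}. Theorem \ref{thm:iso} yields
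\[
\pi(S_3) \geq \frac{r}{2n} \cdot \frac{\pi(S)}{2} \cdot \frac{1}{4} = \frac{r \pi(S)}{16 n}. \qedhere
\]
\end{proof}

We can now prove the main theorems.

\begin{proof}[Proof of Theorem \ref{thm:warm}]
By Theorem \ref{thm:cond}, $\phi^2/2 \geq 2^{-19} r^2/n^2 = 1/(C n^7)$. Since $M \geq 1$, Theorem \ref{thm:LS} gives $d_{TV}(\pi_t, \pi) \leq M e^{-t/(C n^7)} \leq \epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
As in \cite{GN23}, we show that the first move produces a warm start. For every $z \in \mK$, the chord condition gives $x \pm \eta(z - x) \in \mK$. By \eqref{eq:contain}, $\mK \subset \mE_x(\sqrt{n}/\eta)$, and so
$$
\lambda(\mK) \leq R^n V_x, \qquad \text{where } R = \frac{\sqrt{n}}{r\eta} \geq 24.
$$
A step from $x$ moves with probability $\alpha = \int k(x, z) \, dz$, and $\alpha \geq 1/8$ by Lemma \ref{lem:overlap} with $y = x$. Hence $\tau$ is geometric with mean at most $8$. The position at time $\tau$ is independent of $\tau$ and has density $k(x, \cdot)/\alpha \leq 4/V_x$. Since $4R^n \leq R^{2n}$, its law is $R^{2n}$-warm. The Markov property and Theorem \ref{thm:warm} now give $d_{TV}(\pi_{t + \tau}, \pi) \leq \epsilon$.

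For the last claim, condition on $\tau = j \leq t$. By time $2t$ the walk has taken $2t - j \geq t$ steps from the same warm start, so its conditional law is within $\epsilon$ of $\pi$. The remaining event $\tau > t$ has probability at most $(7/8)^t \leq \epsilon$.
\end{proof}

\begin{rem}
The following example is not needed above. It shows that a comparison of the norms within a factor $1 + O(1/n)$, as in \eqref{eq:compare}, can fail at every radius of larger order than $n^{-5/2}$. It is not a lower bound on the mixing time.

Let $4$ divide $n$, and let $\mathbf{1} = (1, \dots, 1)^T$. Choose vectors $v, w$ with entries $\pm n^{-1/2}$ that are orthogonal to each other and to $\mathbf{1}$. For $d > 1$, put
$$
E = I + (d - 1) vv^T + (d^{-1} - 1) ww^T.
$$
Every row of $E$ and of $E^{-1}$ has length $1 + b$, where $(1 + b)^2 = 1 + (d - d^{-1})^2/n$. Let $y = -b\mathbf{1}$, and let $\mK$ be the convex hull of $\mB$ and $y + E\mB$. Every coordinate is at most $1$ on $\mK$. So if $A\mB \subset \mK$, then the rows of $A$ have length at most $1$, and $|\det A| \leq 1$ by Hadamard's inequality. Hence $E_0 = I$. The map $z \mapsto E^{-1}(y - z)$ sends $y$ to $0$, and sends $\mK$ to the body built in the same way from $E^{-1}$. Hence $E_y = E$. For $d = 1 + \ell/n$, the norms at $0$ and $y$ thus differ by the factor $1 + \ell/n$, although $\|y\|_0 = b\sqrt{n} \leq 2\ell^2 n^{-5/2}$.
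\end{rem}

\section{Conclusion}

We have derived both mixing theorems of Gustafson and Narayanan, for the same walk and in every dimension, from one trace inequality and the standard conductance method. Applied to a segment, the inequality compares the local norm with the cross-ratio. Applied to two John's ellipsoids in both directions, it shows that they agree within a factor $1 + O(1/n)$ at distance $r = cn^{-5/2}$. The overlap and cross-ratio estimates each cost a factor $\sqrt{n}$. The conductance is therefore at least of order $r/n$, and the mixing time from a warm start is $O(n^2/r^2) = O(n^7)$.

\end{document}
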